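\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hfill\rule{4pt}{8pt}\medskip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Time Reversibility and Size-Independent Gains for Observer-Based
Leader-Following under Periodic Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the gains of the Hong--Chen--Bushnell leader-following
law can be chosen without regard to the size of the network. The second-order
followers obtain only relative positions from their neighbors, over undirected
graphs that switch periodically and have a known bound on their largest
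eigenvalue. It is proved that such gains exist if and only if the switching
schedule is symmetric under a reversal of time. For a reversible schedule, an
explicit gain condition with a sharp constant guarantees tracking on every
jointly connected network. For any other schedule, however fast, there are
bounded-degree networks, connected at all times, on which the errors diverge.
This obstruction holds for every finite-order linear time-invariant law that is
common to the followers, uses the same information, works on fixed graphs, and
has no pole at a nonzero harmonic of the switching frequency. An example shows
that reordering three graphs in time can turn divergence into convergence.
\end{abstract}

\section{Introduction}

A follower that sees only the relative positions of its neighbors has to infer
the velocity of a moving leader. Hong, Hu, and Gao (2006) did so with a
neighbor-based observer for first-order agents. Hong, Chen, and Bushnell (2008,
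2018) treated second-order agents, and proved by a common Lyapunov function
that their law tolerates arbitrary switching among connected undirected graphs
when its gains satisfy
\begin{equation}\label{old}
l\geq 2/\underline\lambda,\qquad k\geq 4+\bar\lambda\, l .
\end{equation}
Here $\underline\lambda$ and $\bar\lambda$ bound the eigenvalues of the
grounded Laplacians from below and above. The two numbers are of different
kinds. A bound $\bar\lambda$ follows from the local degrees, whereas
$\underline\lambda$ is global and tends to zero as followers without a leader
link are added. On a fixed connected graph the law needs no knowledge of
$\underline\lambda$, so this dependence is the price of switching.

Later work has mainly weakened the connectivity assumption. Averaging gives
convergence on a given network once the switching is fast enough (Stilwell,
Bollt, \& Roberson, 2006; Ni, Wang, \& Xiong, 2012). Chen, Liu, and Huang (2026)
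handle jointly connected networks by relative state feedback, with a coupling
gain at least of order $n^3$ for $n$ followers. Gains that do not depend on the
graph are available when the agents exchange controller or observer states
(Scardovi \& Sepulchre, 2009; Koo, Lee, \& Shim, 2026), which the present
followers cannot do. On the negative side, Tegling, Bamieh, and Sandberg (2023)
showed that second-order consensus with fixed gains fails on large fixed
\emph{directed} graphs having suitable complex eigenvalues near zero, although
it scales on undirected ones. Baumann, Sokolov, and Tyloo (2020) showed that a
periodic coupling strength can destroy second-order consensus by parametric
resonance.

The purpose of this work is to determine exactly which periodic schedules allow
$\underline\lambda$ to be removed from the design. They turn out to be the
schedules that look the same when run backwards, such as the alternation of two
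graphs simulated by Hong et al.\ (2008). For these, Theorem~\ref{thm1} gives a
gain condition involving only $\bar\lambda$ and the period, under joint
connectivity alone. For all other schedules, Theorem~\ref{thm2} shows that large
networks can be unstable even though every graph is undirected and connected.
Neither a short period nor a linear time-invariant observer of higher order
prevents this, provided the law has no pole at a nonzero switching harmonic.
Theorem~\ref{thm3} shows that, for each such schedule, the first inequality in
(\ref{old}) can be improved by at most a constant factor if the second is kept.
To our knowledge, neither half of this dichotomy has appeared before.

Several ideas used below have precedents. The constant in Theorem~\ref{thm1} is
that of the central stability zone of the undamped Hill equation, studied by
Zhukovskii and Krein (see Yakubovich \& Starzhinskii, 1975). Staggered switching
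of reciprocal elements is known in circuit theory to produce nonreciprocal
transmission (Reiskarimian \& Krishnaswamy, 2016). It is used here to make
undirected graphs imitate the small complex eigenvalue of Tegling et al.\
(2023). Finally, the character argument in Lemma~\ref{lem2} is the classical way
of recovering a function, up to translation, from its higher correlations
(Adler \& Konheim, 1962).

\section{Preliminaries}

The leader and the $n$ followers have scalar positions and obey
\begin{equation}\label{plant}
\dot x_0=v_0,\quad \dot v_0=u_0,\qquad
\dot x_i=v_i+\delta_i^1,\quad \dot v_i=u_i+\delta_i^2,\quad i=1,\dots,n,
\end{equation}
with disturbances $|\delta_i^j|\leq\Delta$. The followers know $u_0$ but not
$v_0$. Follower $i$ measures $v_i$ and
$$
y_i=\sum_{j}a_{ij}(t)(x_i-x_j)+b_i(t)(x_i-x_0),
$$
where $a_{ij}=a_{ji}\geq0$ and $b_i\geq0$ are the weights of the current graph.

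A \emph{schedule} is a $T$-periodic piecewise constant map $\sigma$ from
$\mathbb R$ to $\mathcal P=\{1,\dots,N\}$, with finitely many switches per
period, that takes each value on some interval. It is \emph{reversible} if, for
some $t_*$,
$$
\sigma(t_*-t)=\sigma(t)\quad\text{for almost all }t .
$$
The repeated pattern $1,2$ is reversible, whatever the two durations. So is
$1,2,3,2$ if both visits to $2$ are equally long. The pattern $1,2,3$ is never
reversible.

A \emph{network} consists of a number $n$ and one weighted graph for each
$p\in\mathcal P$; graph $\sigma(t)$ is in force at time $t$. Let $H_p$ be the
Laplacian of the followers in graph $p$ plus $\mathrm{diag}(b_1,\dots,b_n)$, so
that $y=H_\sigma(x-x_0\mathbf 1)$. A graph is \emph{connected} if each follower
has a path to the leader, and then $H_p$ is positive definite (Hong et al.,
2006, Lemma 3). A network is \emph{jointly connected} if the union of its graphs
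is connected, and then $\sum_pH_p$ is positive definite. Throughout,
$\bar\lambda>0$ is fixed, and \emph{all networks are required to satisfy}
$H_p\leq\bar\lambda I$. The smallest eigenvalue among the $H_p$ is denoted by
$\underline\lambda$.

Put $\Omega=2\pi/T$. On the space $L^2_T$ of square-integrable $T$-periodic
functions, write $\langle f,h\rangle=\frac1T\int_0^Tf^*h\,dt$ and
$\hat f(q)=\frac1T\int_0^Tf(t)e^{-\ii q\Omega t}dt$. Let $\chi_p$ denote both
the indicator of $\{t:\sigma(t)=p\}$ and the operator of multiplication by it.
Rational functions may take the value $\infty$, with $1/\infty=0$.

Three lemmas are needed. The first is a scalar inequality for the reversible
case.

\begin{lemma}\label{lem1}
Let $a,b,k>0$ satisfy $a+b/(1+k^2)=1$, and put
$$
r(\nu)=1-\frac{a}{\nu^2}-\frac{b}{\nu^2+k^2},\qquad
e(\nu)=\frac{bk}{\nu(\nu^2+k^2)} .
$$
Fix $0<\omega<1$, let $\tau_0=e(\omega)/|r(\omega)|$, and for integers $q\geq1$
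define $\varrho_q,\alpha_q,\beta_q,\gamma_q$ by
$$
r(2q\pm\omega)=\varrho_q(1\pm\alpha_q),\qquad
e(2q\pm\omega)=\varrho_q(\beta_q\mp\gamma_q).
$$
Then these four numbers are positive, $\alpha_q\leq\alpha_1<1$,
$\beta_q\leq\beta_1$, $\gamma_q\leq\gamma_1$, and
\begin{equation}\label{key}
\tau_0(1-\alpha_1^2)>2\alpha_1\beta_1+\gamma_1(1+\alpha_1^2).
\end{equation}
\end{lemma}

\noindent Proof:\ On $(0,\infty)$, the function $r$ is increasing with $r(1)=0$,
and $e$ is positive, decreasing and convex. This gives the positivity, the bound
$\alpha_1<1$, and the bounds on $\beta_q$ and $\gamma_q$. With $c=ak^2<k^2$, one
has
\begin{equation}\label{factor}
r(\nu)=\frac{(\nu^2-1)(\nu^2+c)}{\nu^2(\nu^2+k^2)},\qquad
\frac{e(\nu)}{r(\nu)}=\frac{bk\,\nu}{(\nu^2-1)(\nu^2+c)} .
\end{equation}
Hence $\ln\frac{1+\alpha_q}{1-\alpha_q}=\int_{I_q}(f_1+f_2)$, where
$I_q=[2q-\omega,2q+\omega]$ and
$$
f_1(\nu)=\frac{2}{\nu(\nu^2-1)},\qquad
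f_2(\nu)=\frac{2\nu(k^2-c)}{(\nu^2+c)(\nu^2+k^2)} .
$$
Let $q\geq2$. Since $f_1$ is convex and decreasing on $(1,\infty)$,
$$
\int_{I_1}f_1\geq2\omega f_1(2)=\frac{2\omega}{3},\qquad
\int_{I_q}f_1\leq\omega\,(f_1(3)+f_1(5))=\frac{\omega}{10}.
$$
Since $f_2(\nu)/\nu$ is decreasing, $\int_{I_1}f_2\geq\frac1q\int_{I_q}f_2$.
Together with $f_2(\nu)\leq2/\nu$, this yields
$$
\int_{I_q}f_2-\int_{I_1}f_2
\leq\Big(1-\frac1q\Big)\frac{8q\omega}{4q^2-1}\leq\frac{8\omega}{15}.
$$
As $\frac1{10}+\frac8{15}<\frac23$, it follows that $\alpha_q\leq\alpha_1$.

It remains to prove (\ref{key}). Write $r_\pm=r(2\pm\omega)$ and
$\tau_\pm=e(2\pm\omega)/r_\pm$. Then
$\beta_1\mp\gamma_1=\tau_\pm(1\pm\alpha_1)$, so the right side of (\ref{key})
equals $\frac12(1-\alpha_1^2)[\tau_-(1+\alpha_1)-\tau_+(1-\alpha_1)]$. Thus
(\ref{key}) is equivalent to $F_+>F_-$, where
$F_\pm=(\tau_\pm\pm\tau_0)/r_\pm$. With $h=c+3\omega^2$, (\ref{factor}) gives
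$$
\tau_\pm\pm\tau_0=\frac{2bk\,(h\pm6\omega)}
{(1\mp\omega)(3\pm\omega)(\omega^2+c)\,[(2\pm\omega)^2+c]},
$$
and therefore
$$
F_\pm=\frac{2bk}{(1-\omega^2)(\omega^2+c)}\cdot
\frac{(h\pm6\omega)(2\pm\omega)^2\,[(2\pm\omega)^2+k^2]}
{(3\pm\omega)^2\,[(2\pm\omega)^2+c]^2}.
$$
If $h\leq6\omega$, then $F_+>0\geq F_-$. Otherwise, discard the factor
containing $k^2$, which is larger in $F_+$, and use $c+4+\omega^2\geq h+2$ to
obtain
$$
\frac12\ln\frac{F_+}{F_-}>
\artanh\frac{6\omega}{h}+2\artanh\frac\omega2-2\artanh\frac\omega3
-2\artanh\frac{4\omega}{h+2}.
$$
The function $\artanh$ is convex on $[0,1)$ and vanishes at $0$. Hence
$2\artanh\frac\omega2\geq3\artanh\frac\omega3$, and the first three terms add up
to at least
$$
\artanh\frac{6\omega}h+\artanh\frac\omega3
\geq2\artanh\Big(\frac{3\omega}h+\frac\omega6\Big).
$$
Finally, $\frac3h+\frac16>\frac4{h+2}$ because $h^2-4h+36>0$. So $F_+>F_-$. \eop

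The second lemma will show that, under an irreversible schedule, some chain of
switched links transmits differently in its two directions.

\begin{lemma}\label{lem2}
Let $\phi$ be a real rational function that is not even, with $\phi(0)=0$,
$\phi(\infty)=\infty$, and $\phi(\ii q\Omega)\notin[-6,0]$ for all integers
$q\neq0$. Let $R(\mu)$ be the operator on $L^2_T$ that multiplies the $q$th
Fourier coefficient by $1/(\phi(\ii q\Omega)+\mu)$. If $\sigma$ is not
reversible, then there are $m\geq2$, $p_1,\dots,p_m\in\mathcal P$ and
$\mu_1,\dots,\mu_{m-1}\in(0,1)$ for which the real numbers
\begin{align*}
c_+&=\langle1,\chi_{p_1}R(\mu_1)\chi_{p_2}\cdots R(\mu_{m-1})\chi_{p_m}1\rangle,\\
c_-&=\langle1,\chi_{p_m}R(\mu_{m-1})\cdots\chi_{p_2}R(\mu_1)\chi_{p_1}1\rangle
\end{align*}
are different.
\end{lemma}

\noindent Proof:\ The numbers are real because $R(\mu)$ preserves real functions
for $\mu\in(0,1)$. Suppose that $c_+=c_-$ for all choices. We show that $\sigma$
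is reversible.

The even rational function $|\phi(\ii\nu)|^2$ eventually increases strictly to
infinity, and $\phi(\ii\nu)-\phi(-\ii\nu)$ has finitely many zeros. So there is
$Q$ such that, for $q\geq Q$, the value $\phi(\ii q\Omega)$ is finite and is
taken at no other harmonic. The operator $R(\mu)$ is meromorphic in
$\mu\in\mathbb C$, and for $q\geq Q$ its residue at $-\phi(\ii q\Omega)$ is the
orthogonal projection onto the $q$th harmonic. Continue the identity $c_+=c_-$
analytically and take residues, one variable at a time. The two operator
products become adjoints of each other, so
\begin{equation}\label{real}
\hat\chi_{p_1}(-q_1)\,\hat\chi_{p_2}(q_1-q_2)\cdots\hat\chi_{p_m}(q_{m-1})
\in\mathbb R\qquad\text{whenever }q_1,\dots,q_{m-1}\geq Q .
\end{equation}

For $d\neq0$, the number $A_p(d)=d\,\hat\chi_p(d)$ is a fixed linear combination
of the exponentials $e^{-\ii d\Omega t_j}$, where the $t_j$ are the switching
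times in one period. By Dirichlet's approximation theorem, there is a sequence
of integers $J\to\infty$ along which $e^{\ii J\Omega t_j}\to1$ for all $j$.
Given nonzero integers $d_1,\dots,d_m$ with zero sum, set
$q_j=J-d_1-\dots-d_j$ in (\ref{real}). Then
$$
A_{p_1}(d_1-J)\,A_{p_2}(d_2)\cdots A_{p_{m-1}}(d_{m-1})\,A_{p_m}(d_m+J)
$$
is real for large $J$. Passing to the limit shows that
$\prod_j\hat\chi_{p_j}(d_j)$ is real.

For pairs $(p,d)$ with $d\neq0$ and $\hat\chi_p(d)\neq0$, let
$w(p,d)=\hat\chi_p(d)/\hat\chi_p(-d)$. These numbers have modulus one and
satisfy $w(p,-d)=1/w(p,d)$. By the last paragraph, $\prod_jw(p_j,d_j)=1$
whenever $\sum_jd_j=0$. Consequently $\sum_jd_j\mapsto\prod_jw(p_j,d_j)$ is a
well-defined character of a subgroup of $\mathbb Z$, and so has the form
$d\mapsto e^{-\ii d\Omega t_*}$ for some real $t_*$. Thus
$\hat\chi_p(d)=e^{-\ii d\Omega t_*}\hat\chi_p(-d)$ for all $p$ and $d$, which
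means that $\chi_p(t)=\chi_p(t_*-t)$ almost everywhere. \eop

The third lemma describes a large tree as seen from its root. Such a tree will
play the part of one very heavy agent.

\begin{lemma}\label{lem3}
Let $K_D$ be the Laplacian of the complete binary tree of depth $D$ with unit
weights, with $1$ added to the diagonal entry of the root. Let $g_D(\varphi)$ be
the root entry of $(\varphi I+K_D)^{-1}$, and let $M=2^{D+1}$. The spectrum of
$K_D$ lies in $[1/(2M),6]$. As $D\to\infty$,
\begin{itemize}
\item[(i)] $g_D$ converges to a function $g_\infty$, uniformly on compact
subsets of $(\mathbb C\cup\{\infty\})\setminus[-6,0]$;
\item[(ii)] $1/g_D(z/M)\to(2z+1)/(z+1)$, uniformly on compact subsets of
$\mathbb C\setminus\mathbb R$.
\end{itemize}
\end{lemma}

\noindent Proof:\ Gershgorin's theorem gives the bound $6$. The entry of
$K_D^{-1}\mathbf 1$ at a vertex is the sum of the sizes of the subtrees rooted
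along the path from the root to that vertex, which is less than $2M$. Since
$K_D^{-1}$ is entrywise nonnegative, the lower bound follows.

Taking a Schur complement gives $g_D=1/(\varphi+3-2g_{D-1})$, with $g_{-1}=1$.
Let $\rho_\pm$ be the roots of $\rho^2-(\varphi+3)\rho+2=0$. For
$\varphi+3\notin[-2\sqrt2,2\sqrt2]$ they can be labelled so that
$|\rho_+|>|\rho_-|$, and the recursion is solved by
$$
g_D=\frac{(1-\rho_-)\rho_+^{D+1}+(\rho_+-1)\rho_-^{D+1}}
{(1-\rho_-)\rho_+^{D+2}+(\rho_+-1)\rho_-^{D+2}} .
$$
If $\varphi\notin[-6,0]$, then $\rho_-\neq1$ and $g_D\to1/\rho_+$. Since
$|g_D(\varphi)|\leq1/\mathrm{dist}(\varphi,[-6,0])$, Vitali's theorem gives (i).
Near $\varphi=0$, one has $\rho_-=1-\varphi+O(\varphi^2)$ and
$\rho_+=2+O(\varphi)$. So at $\varphi=z/M$ the numerator tends to $z+1$ and the
denominator to $2z+1$, locally uniformly in $z$. This gives (ii). \eop

\section{Main Results}

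The law of Hong et al.\ (2018), with the free observer gain $k_0$ suggested in
their Remark 2, is
\begin{equation}\label{law}
u_i=u_0-k(v_i-\hat v_i)-l\,y_i,\qquad \dot{\hat v}_i=u_0-k_0\,y_i ,
\end{equation}
where $\hat v_i$ is the estimate of $v_0$ kept by follower $i$. Condition
(\ref{old}) refers to the choice $k_0=l/k^2$. For $\Delta=0$, the errors
$\xi_i=x_i-x_0$, $\eta_i=v_i-v_0$ and $\zeta_i=\hat v_i-v_0$ satisfy
\begin{equation}\label{err}
\dot\xi=\eta,\qquad \dot\eta=-k(\eta-\zeta)-lH_\sigma\xi,\qquad
\dot\zeta=-k_0H_\sigma\xi .
\end{equation}
On a fixed graph, an eigenvalue $\lambda>0$ contributes the characteristic
polynomial $s^3+ks^2+\lambda ls+\lambda kk_0$. This polynomial is Hurwitz
whenever $k>0$ and $0<k_0<l$.

Reversible schedules are considered first.

\begin{theorem}\label{thm1}
Let $\sigma$ be reversible with period $T$. Suppose that $k>0$, $0<k_0<l$, and
\begin{equation}\label{cond}
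\bar\lambda\,T^2\left(\frac{k_0}{\pi^2}+\frac{l-k_0}{\pi^2+k^2T^2}\right)<1 .
\end{equation}
Then (\ref{err}) is exponentially stable on every jointly connected network, of
any size. With disturbances,
$\limsup_{t\to\infty}(|x_i-x_0|+|v_i-v_0|)\leq c\Delta$ for a constant $c$ that
may depend on the network. The $1$ on the right of (\ref{cond}) cannot be
replaced by a larger constant, even for one follower, two connected graphs and
$k_0=l/k^2$.
\end{theorem}

\noindent Proof:\ Shift and rescale time so that $H(t)=H_{\sigma(t)}$ is even and
$T=\pi$. The rescaling multiplies $k$ by $T/\pi$ and $l,k_0$ by $T^2/\pi^2$, and
leaves the left side of (\ref{cond}) unchanged. Next, increase $\bar\lambda$
until (\ref{cond}) becomes an equality. Then $0\leq H(t)<\bar\lambda I$, and
Lemma~\ref{lem1} applies with $a=\bar\lambda k_0$ and $b=\bar\lambda(l-k_0)$.
The transfer function from $-y_i$ to $\xi_i$ is
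\begin{equation}\label{G}
G(s)=\frac{ls+kk_0}{s^2(s+k)},\qquad\text{and}\qquad
1+\bar\lambda G(\ii\nu)=r(\nu)-\ii e(\nu).
\end{equation}

The mean $\bar H$ of $H$ is positive definite, so the system with $H$ replaced
by $\bar H$ is stable. Each function $(1-\vartheta)\bar H+\vartheta H(t)$ with
$0\leq\vartheta\leq1$ is even and symmetric, has spectrum in $[0,\bar\lambda)$,
and has mean $\bar H$. Floquet multipliers depend continuously on $\vartheta$.
It is therefore enough to show that no $H$ with these properties has a
multiplier on the unit circle.

Suppose otherwise. After conjugation if necessary, there is a nontrivial Floquet
solution with $\xi=e^{\ii\omega t}f(t)$, where $0\leq\omega\leq1$ and $f$ is
$\pi$-periodic. Here $f\neq0$, since $\xi=0$ forces $\eta=\zeta=0$. Put $h=Hf$,
and abbreviate the Fourier coefficients as $f_q,h_q\in\mathbb C^n$. By
(\ref{err}),
\begin{equation}\label{harm}
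s^2(s+k)f_q=-(ls+kk_0)h_q\qquad\text{at }s=\ii(\omega+2q).
\end{equation}
If $h=0$, then $f$ is constant and $\bar Hf=0$, which is impossible. So
$h\neq0$.

The matrix $K(t)=H(t)(\bar\lambda I-H(t))$ is positive semidefinite, is even in
$t$, and has the same kernel as $H(t)$. Define
$$
S=\frac1\pi\int_0^\pi f(t)^*K(t)f(t)\,dt,\qquad
W=\frac1\pi\int_0^\pi f(-t)^*K(t)f(t)\,dt .
$$
Then $S>0$. Because $K$ is even, $W$ is real, and $W\leq S$ by the
Cauchy--Schwarz inequality. The quantity $W$ is what reversibility contributes
to the proof. By Parseval's identity, (\ref{G}) and (\ref{harm}),
\begin{equation}\label{SW}
S=\sum_{q\in\mathbb Z}(-r+\ii e)(\omega+2q)\,|h_q|^2,\qquad
W=\sum_{q\in\mathbb Z}(-r+\ii e)(\omega+2q)\,h_{-q}^*h_q .
\end{equation}
If $\omega=0$, then $h_0=0$ by (\ref{harm}), and the terms with $q=0$ are
omitted. Since $r(\nu)\geq0$ for $|\nu|\geq1$, both $\omega=0$ and $\omega=1$
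give $\re S\leq0$, a contradiction.

Now let $0<\omega<1$. With the notation of Lemma~\ref{lem1}, put
$P=|r(\omega)||h_0|^2$ and, for $q\geq1$, define real numbers by
$$
E_q=\varrho_q(|h_{-q}|^2+|h_q|^2),\quad
X_q=\varrho_q(|h_{-q}|^2-|h_q|^2),\quad
Z_q+\ii Y_q=2\varrho_q\,h_{-q}^*h_q .
$$
They satisfy $X_q^2+Y_q^2+Z_q^2\leq E_q^2$. Since $r$ is even and $e$ is odd,
pairing $q$ with $-q$ in (\ref{SW}) gives
\begin{align*}
S&=(1+\ii\tau_0)P-\sum_{q\geq1}
\big[E_q-\alpha_qX_q+\ii(\beta_qX_q+\gamma_qE_q)\big],\\
W&=(1+\ii\tau_0)P-\sum_{q\geq1}
\big[Z_q+\beta_qY_q+\ii(\alpha_qY_q+\gamma_qZ_q)\big].
\end{align*}
Set $E=\sum E_q$, $X=\sum|X_q|$, $Y=\sum|Y_q|$ and $Z=(E^2-X^2-Y^2)^{1/2}$. By
the triangle inequality in $\mathbb R^3$, $Z$ is real and $Z\geq\sum|Z_q|$.
Write $\alpha,\beta,\gamma$ for $\alpha_1,\beta_1,\gamma_1$. By
Lemma~\ref{lem1}, the relations $\re S>0$, $\im S=0$, $\im W=0$ and $W\leq S$
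imply, in this order,
\begin{equation}\label{four}
P>E-\alpha X,\quad \tau_0P\leq\beta X+\gamma E,\quad
\tau_0P\leq\alpha Y+\gamma Z,\quad E-Z\leq\alpha X+\beta Y .
\end{equation}

The first two inequalities exclude $E=0$, so $f$ can be scaled to make $E+Z=1$.
Then $E-Z=X^2+Y^2$, $2E=1+X^2+Y^2$ and $2Z\leq1$. The first inequality in
(\ref{four}) now gives
$$
2P>1+X^2+Y^2-2\alpha X\geq1-\alpha^2+Y^2 .
$$
The last one reads $X^2+Y^2\leq\alpha X+\beta Y$, so $X\leq\alpha$ or
$Y\leq\beta$. If $X\leq\alpha$, the second inequality gives
$$
\tau_0(1-\alpha^2+Y^2)\leq2\alpha\beta+\gamma(1+\alpha^2+Y^2).
$$
If $Y\leq\beta$, the third gives $\tau_0(1-\alpha^2)\leq2\alpha\beta+\gamma$.
Both contradict (\ref{key}), which in particular implies $\tau_0>\gamma$. This
proves exponential stability. The bound with disturbances follows by variation
of constants.

For the last assertion, take $n=1$ and, at first, $k=1$ and $k_0=l$. The
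subspace $\eta=\zeta$ is then invariant, and on it
$\ddot\xi+lH_\sigma\xi=0$. Let $H_1=\bar\lambda$ and
$H_2=\kappa^2\bar\lambda$, with $0<\kappa<1$, alternate. Hold each for a quarter
of its own oscillation period, so that
$T=\pi(1+1/\kappa)/(2\sqrt{l\bar\lambda})$. The multipliers on the subspace are
$-\kappa$ and $-1/\kappa$. The instability persists for $k$ slightly above $1$
and $k_0=l/k^2$. The left side of (\ref{cond}) is then less than
$(1+1/\kappa)^2/4$, which tends to $1$ as $\kappa\to1$. \eop

\begin{remark}\label{rem1}
For $k_0=l/k^2$, the gain conditions of Theorem~\ref{thm1} hold whenever
\begin{equation}\label{simple}
l>0,\qquad k>1,\qquad k^2\geq\bar\lambda\,l\,(1+T^2/\pi^2).
\end{equation}
Suitable gains therefore exist for every period. Since
$(4+\bar\lambda l)^2\geq16\bar\lambda l$, the condition
$l\geq2/\underline\lambda$ in (\ref{old}) can simply be replaced by $l>0$ when
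$\sigma$ is reversible and $T\leq12$. Moreover, the graph need not be connected
at any instant.
\end{remark}

Turning to irreversible schedules, we allow much more general laws. Let all
followers use the same finite-dimensional linear time-invariant controller,
driven by $y_i$ and the follower's own measurements. For $u_0=0$ and $\Delta=0$,
a follower and its controller form a real system
\begin{equation}\label{general}
\dot w_i=Aw_i-By_i,\qquad x_i=Cw_i,\qquad G(s)=C(sI-A)^{-1}B .
\end{equation}
Call the law \emph{admissible} if $A-\lambda BC$ is Hurwitz for
$0<\lambda\leq\bar\lambda$ and $G$ has a pole of order at least two at $0$. Both
properties are needed already for one follower with a fixed leader link of
weight $\lambda$. The first is stability. The second is needed to track a
constant velocity, since the transfer function from $x_0$ to $x_0-x_1$ is
$1/(1+\lambda G)$. Call the law \emph{nonresonant} if $G$ has no pole at
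$\ii q\Omega$ for any integer $q\neq0$. The law (\ref{law}) with $k>0$ and
$0<k_0<l$ is admissible and nonresonant.

\begin{theorem}\label{thm2}
Let $\sigma$ be a schedule that is not reversible, and let the law
(\ref{general}) be admissible and nonresonant. Then there are $\kappa>0$ and
networks with arbitrarily large $n$ such that
\begin{itemize}
\item[(i)] every graph is connected, each follower has at most four neighboring
followers, and the weights come from a finite set independent of $n$;
\item[(ii)] with the leader at rest and $\Delta=0$, the position error of some
solution grows exponentially, at a rate of at least $\kappa/\sqrt n$.
\end{itemize}
\end{theorem}

\noindent Proof:\ Multiplying all weights by a constant and dividing $B$ by it,
assume $\bar\lambda=10$. Put $\phi=1/G$. The zeros of $\phi+\lambda$ are
eigenvalues of $A-\lambda BC$, so
\begin{equation}\label{avoid}
\phi(s)\notin[-10,0)\qquad\text{for }\re s\geq0 .
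\end{equation}
As $\phi(\infty)=\infty$, such zeros exist, and (\ref{avoid}) shows that $\phi$
is not even. Also $\phi(s)=as^2+O(s^3)$ with $a>0$. Indeed, if $a<0$ or the zero
at the origin had higher order, then $\phi(s)=-\lambda$ would have a root with
$\re s>0$ for small $\lambda>0$. By nonresonance, Lemma~\ref{lem2} applies to
$\phi_*=\phi$; the separate name is for use in Theorem~\ref{thm3}. Take $m$,
$p_j$ and $\mu_j$ from that lemma, and read their subscripts modulo $m$.

\medskip
\emph{Step 1: the network.} Place $3m$ followers on a ring, indexed modulo $3m$.
The ring edge $\{j-1,j\}$ has weight $\varepsilon\in(0,1)$ and is present in
graph $p_j$ only. All remaining links are permanent. Each of the ring followers
$0,m,2m$ is linked to the leader with weight $1$, and is the root of its own
unit-weight binary tree of depth $D$. Every other ring follower $j$ is linked to
the leader with weight $\mu_j$. Thus $n=3(M+m-2)$ with $M=2^{D+1}$. The weight
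$\varepsilon$ will not depend on $D$, so (i) holds. Gershgorin's theorem gives
$H_p\leq9I$. Write
$$
H_{\sigma(t)}=H^0+\varepsilon L(t),
$$
where $H^0$ is block diagonal with blocks $K_D$ and $\mu_j$, and $L(t)$ is the
unweighted Laplacian of the ring edges present at time $t$.

Let $\theta=e^{2\pi\ii/3}$, and consider periodic signals $f_j(t)$ on the ring
with $f_{j+m}=\theta f_j$. Through the coordinates $f_0,\dots,f_{m-1}$, they
form the space $(L^2_T)^m$. On it, $L(t)$ acts as the operator
$$
(\mathcal Lf)_j=\chi_{p_j}(f_j-f_{j-1})+\chi_{p_{j+1}}(f_j-f_{j+1}),\qquad
f_{-1}=\bar\theta f_{m-1},\quad f_m=\theta f_0,
$$
of norm at most $4$. Let $\mathbf e$ be the constant signal $(1,0,\dots,0)$.

\medskip
\emph{Step 2: a nonreal effective coupling.} Define a diagonal operator
$\mathcal R_*$ on $(L^2_T)^m$ as follows. It multiplies harmonic $q$ of
coordinate $j\geq1$ by $1/(\phi_*(\ii q\Omega)+\mu_j)$, it multiplies harmonic
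$q\neq0$ of coordinate $0$ by $g_\infty(\phi_*(\ii q\Omega))$, and it
annihilates $\mathbf e$. The points $\phi_*(\ii q\Omega)$, $q\neq0$, together
with $\infty$, form a compact set disjoint from $[-6,0]$. So $\mathcal R_*$ is
bounded. It also preserves real signals. For $4\varepsilon\|\mathcal R_*\|<1$,
put
$$
\Gamma_*=\varepsilon\langle\mathbf e,
\mathcal L(I+\varepsilon\mathcal R_*\mathcal L)^{-1}\mathbf e\rangle
=\sum_{d\geq1}(-1)^{d-1}\varepsilon^d
\langle\mathbf e,\mathcal L(\mathcal R_*\mathcal L)^{d-1}\mathbf e\rangle .
$$
The $d$th term is a sum over closed walks of $d$ steps on the cycle of length
$m$, with pauses allowed. Each walk contributes a real number times $\theta$
raised to its winding number. A nonzero winding number requires $d\geq m$, and
for $d=m$ it occurs only for the two direct circuits. These contribute
$-\varepsilon^m(\theta c_++\bar\theta c_-)$. Hence
$$
\im\Gamma_*=-\tfrac{\sqrt3}{2}(c_+-c_-)\,\varepsilon^m+O(\varepsilon^{m+1}).
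$$
Fix $\varepsilon$ so small that $\Gamma_*$ is not real. Then
$z_*=-(1+\Gamma_*)/(2+\Gamma_*)$ is not real either, and it satisfies
\begin{equation}\label{zstar}
\frac{2z_*+1}{z_*+1}+\Gamma_*=0 .
\end{equation}

\medskip
\emph{Step 3: an equation for growing solutions.} For $\re s>0$, define
$\mathcal R_D(s)$ like $\mathcal R_*$, with $\phi(s+\ii q\Omega)$ in place of
$\phi_*(\ii q\Omega)$ and $g_D$ in place of $g_\infty$. When
$4\varepsilon\|\mathcal R_D(s)\|<1$, put
$f=(I+\varepsilon\mathcal R_D(s)\mathcal L)^{-1}\mathbf e$ and
$\Gamma_D(s)=\varepsilon\langle\mathbf e,\mathcal Lf\rangle$. We claim that a
root of
\begin{equation}\label{char}
1/g_D(\phi(s))+\Gamma_D(s)=0
\end{equation}
yields a solution whose position error grows at the rate $\re s$.

Indeed, (\ref{char}) gives
$$
f=\mathbf e-\varepsilon\mathcal R_D(s)\mathcal Lf
=-\varepsilon\,g_D(\phi(s))\langle\mathbf e,\mathcal Lf\rangle\,\mathbf e
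-\varepsilon\mathcal R_D(s)\mathcal Lf .
$$
Regard $Lf$ as a signal on all $n$ followers that vanishes off the ring, and
define $F\in(L^2_T)^n$ by
$$
\hat F(q)=-\varepsilon\,(\phi(s+\ii q\Omega)I+H^0)^{-1}\,\widehat{Lf}(q).
$$
The inverses exist by (\ref{avoid}), and they tend to zero as $|q|\to\infty$.
The preceding identity says that $F$ agrees with $f$ on the ring. Therefore
$F\neq0$, $LF=Lf$, and
$$
\hat F(q)=-G(s+\ii q\Omega)\,\widehat{H_\sigma F}(q)\qquad\text{for all }q .
$$
As a limit of Hurwitz matrices, $A$ has no eigenvalue with positive real part.
So $\dot\psi_i=(A-sI)\psi_i-B(H_\sigma F)_i$ has a unique periodic solution, and
comparing Fourier coefficients gives $C\psi_i=F_i$. Thus $w_i=e^{st}\psi_i$
solves the closed loop with $x_0\equiv0$, and $x=e^{st}F$. Its real or imaginary
part is the required solution.

\medskip
\emph{Step 4: a root for large $D$.} Put $s=\varsigma/\sqrt M$ and
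$\Phi(\varsigma)=a\varsigma^2$. Since $z_*$ is not real,
$\Phi(\varsigma_*)=z_*$ for some $\varsigma_*$ with $\re\varsigma_*>0$. Take a
closed disc $U$ around $\varsigma_*$, inside the open right half-plane, on which
$\Phi$ is never real. As $D\to\infty$, uniformly on $U$,
\begin{equation}\label{limits}
M\phi(s)\to\Phi(\varsigma),\qquad
\sup_{q\neq0}\big|G(s+\ii q\Omega)-1/\phi_*(\ii q\Omega)\big|\to0 .
\end{equation}
The second limit holds because $G$ is nonresonant and strictly proper. By
(\ref{limits}) and Lemma~\ref{lem3}(i), $\mathcal R_D(s)\to\mathcal R_*$ in
norm, so $\Gamma_D(s)\to\Gamma_*$. By Lemma~\ref{lem3}(ii), the left side of
(\ref{char}) is analytic in $\varsigma\in U$ for large $D$, and it converges
uniformly to
$$
\frac{2\Phi(\varsigma)+1}{\Phi(\varsigma)+1}+\Gamma_* .
$$
This function is not constant, and it vanishes at $\varsigma_*$ by
(\ref{zstar}). By Hurwitz's theorem, (\ref{char}) has a root with
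$\varsigma\in U$ for every large $D$. Since $M\leq n$, (ii) follows with
$\kappa=\min_U\re\varsigma$. \eop

Theorems~\ref{thm1} and~\ref{thm2}, together with Remark~\ref{rem1}, give the
dichotomy.

\begin{corollary}
For a periodic schedule $\sigma$ and a bound $\bar\lambda>0$, the following are
equivalent.
\begin{itemize}
\item[(a)] The schedule is reversible.
\item[(b)] There are $k,l$ such that (\ref{law}) with $k_0=l/k^2$ is
exponentially stable on every jointly connected network.
\item[(c)] Some admissible nonresonant law is stable on every network whose
graphs are all connected.
\end{itemize}
\end{corollary}

The same construction shows that the order $1/\underline\lambda$ in (\ref{old})
is not an artifact of the Lyapunov function, nor of arbitrary switching.

\begin{theorem}\label{thm3}
Let $\sigma$ be a schedule that is not reversible. There are a constant $c>0$,
depending only on $\sigma$ and $\bar\lambda$, and networks with arbitrarily
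large $n$ satisfying Theorem~\ref{thm2}(i), on each of which (\ref{err}) is
unstable for some gains with
$$
l\geq c/\underline\lambda,\qquad k=4+\bar\lambda\,l,\qquad k_0=l/k^2 .
$$
\end{theorem}

\noindent Proof:\ Normalize $\bar\lambda=10$, which changes neither
$l\bar\lambda$ nor $l\underline\lambda$. The function $\phi_*(s)=10s$ satisfies
the hypotheses of Lemma~\ref{lem2}. Carry out Steps 1 and 2 of the preceding
proof with it, obtaining the networks and a nonreal $z_*$. At depth $D$, use the
gains $l=2cM$, $k=4+10l$ and $k_0=l/k^2$. For large $D$, Lemma~\ref{lem3} and
$H_p\geq H^0$ give $\underline\lambda\geq1/(2M)$, so $l\geq c/\underline\lambda$.
Each of these laws is admissible, so Step 3 applies to it, with
$$
G(s)=\frac1{\phi(s)}=\frac lk\cdot\frac{1+1/(ks)}{s\,(1+s/k)} .
$$

In Step 4, now put $s=\varsigma/k$ and
$\Phi(\varsigma)=\varsigma^2/(2c(\varsigma+1))$. The solutions of
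$\Phi(\varsigma)=z_*$ are $\pm\sqrt{2cz_*}+O(c)$ as $c\to0$. Fix $c$ so small
that one of them, $\varsigma_*$, has positive real part, and choose $U$ as
before. The first limit in (\ref{limits}) holds because
$M\phi(s)=\Phi(\varsigma)(1+\varsigma/k^2)$. For the second, note that
$G(s+\ii q\Omega)\to1/(10\,\ii q\Omega)$ for each $q\neq0$, and that
$G(s+\ii q\Omega)=O(1/|q|)$ uniformly in $D$ and $\varsigma\in U$. Hurwitz's
theorem again gives a root of (\ref{char}) with $\re s>0$ for all large $D$. \eop

Two examples illustrate the results. Both use the gains $k=200$ and $l=40$ of the
simulation in Hong et al.\ (2018), with $k_0=l/k^2$. In that simulation, two
graphs on four followers alternate, and one may take $\bar\lambda=5$. By
(\ref{simple}), the same gains work for any number of followers and any two
jointly connected graphs with this bound, alternating with any period $T\leq44$.

For the second example, let three graphs follow the pattern $1,2,3$, each held
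for time $0.2$. Here
$\hat\chi_1(-q)\hat\chi_2(q)=|\hat\chi_1(q)|^2e^{-2\pi\ii q/3}$ is not real
unless $3$ divides $q$. So (\ref{real}) fails for $m=2$ and $(p_1,p_2)=(1,2)$,
and $c_+\neq c_-$ for all but finitely many $\mu_1\in(0,1)$. The network of Step
1 is then a hexagon with trees at alternate vertices. Graph 1 contains one
perfect matching of the hexagon, graph 2 contains the other, and graph 3
contains neither. For such $\mu_1$, small $\varepsilon$ and all large $D$, the
errors diverge. Now run the same graphs in the order $1,2,3,2$, with durations
$0.2,0.1,0.2,0.1$. The period and the time spent in each graph are unchanged,
but the schedule is reversible and (\ref{simple}) holds with $\bar\lambda=10$.
The errors converge to zero for every $D$.

\section{Conclusions}

For periodic switching among undirected graphs with a bounded largest
eigenvalue, the law of Hong, Chen, and Bushnell admits gains independent of the
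network exactly when the schedule is reversible. In that case joint connectivity
suffices, although the convergence rate and the disturbance bound may still
depend on the network. Otherwise, no nonresonant linear time-invariant law
common to the followers works on all connected networks, and the known condition
$l\geq2/\underline\lambda$ has the right order along the boundary
$k=4+\bar\lambda l$. Laws that are nonlinear, time-varying, or resonant with the
schedule are not covered by the lower bound. Whether detailed balance plays the
role of reversibility under Markovian switching is also left open.

\section*{References}
\begin{description}
\item Adler, R. L., \& Konheim, A. G. (1962). A note on translation invariants,
{\it Proc. Amer. Math. Soc.}, 13, 425--428.

\item Baumann, F., Sokolov, I. M., \& Tyloo, M. (2020). Periodic coupling
inhibits second-order consensus on networks, arXiv:2008.08163.

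\item Chen, Y., Liu, T., \& Huang, J. (2026). Leader-following consensus over
jointly connected switching networks is achievable for exponentially unstable
linear systems, arXiv:2602.07975.

\item Hong, Y., Chen, G., \& Bushnell, L. (2008). Distributed observers design
for leader-following control of multi-agent networks, {\it Automatica}, 44(3),
846--850.

\item Hong, Y., Chen, G., \& Bushnell, L. (2018). Distributed observers design
for leader-following control of multi-agent networks (extended version),
arXiv:1801.00258.

\item Hong, Y., Hu, J., \& Gao, L. (2006). Tracking control for multi-agent
consensus with an active leader and variable topology, {\it Automatica}, 42(7),
1177--1182.

\item Koo, S., Lee, J. G., \& Shim, H. (2026). On stability of a distributed
observer over switching networks: the case of commutative coupling,
arXiv:2609.26065.

\item Ni, W., Wang, X., \& Xiong, C. (2012). Leader-following consensus of
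multiple linear systems under switching topologies: an averaging method,
{\it Kybernetika}, 48(6), 1194--1210.

\item Reiskarimian, N., \& Krishnaswamy, H. (2016). Magnetic-free
non-reciprocity based on staggered commutation, {\it Nature Communications}, 7,
11217.

\item Scardovi, L., \& Sepulchre, R. (2009). Synchronization in networks of
identical linear systems, {\it Automatica}, 45(11), 2557--2562.

\item Stilwell, D. J., Bollt, E. M., \& Roberson, D. G. (2006). Sufficient
conditions for fast switching synchronization in time-varying network
topologies, {\it SIAM J. Applied Dynamical Systems}, 5(1), 140--156.

\item Tegling, E., Bamieh, B., \& Sandberg, H. (2023). Scale fragilities in
localized consensus dynamics, {\it Automatica}, 153, 111046; arXiv:2203.11708.

\item Yakubovich, V. A., \& Starzhinskii, V. M. (1975). {\it Linear Differential
Equations with Periodic Coefficients}, New York: Wiley.
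\end{description}

\end{document}
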